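# Approximating the ε-Efficient Set of a Lipschitz MOP with Bounded Memory: Nearly Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to logarithmic factors, the memory that an archiver needs in order to approximate the ε-efficient set, or the Pareto set, in parameter space. We consider $k\ge2$ Lipschitz objectives on $[0,1]^n$, a Hausdorff accuracy $r$, and problems for which raising the tolerance by $\delta$ moves the set by at most $r$. Here $n$ and $k$ are fixed, $m=\min(k-1,n)$, and the tolerance, $r$ and $\delta/r$ are sufficiently small. An archiver which must be accurate after every sufficiently dense sequence of candidates needs memory of order $r^{-n}(r/\delta)^m$, although $r^{-n}$ points suffice to represent the set. Under uniform random search with $S\gtrsim r^{-n}\log(1/\delta)$ bits of memory, the optimal number of evaluations is of order $\delta^{-n}(1+\delta^{-m}/S)$. We give archiving strategies which attain both bounds. For a random tolerance level we obtain the counterpart of the first bound for all Lipschitz problems, without any stability assumption.

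**Key-words:** multi-objective optimization, ε-efficient solutions, archiving, stochastic search algorithms, time–memory trade-offs, lower bounds.

## 1 Introduction

Approximate solutions of multi-objective optimization problems (MOPs) go back to Loridan [11] and White [19]. They offer the decision maker designs which are nearly optimal but may be far apart in parameter space. Schütze, Coello Coello and Talbi [15] proposed to compute the entire set $P_{Q,\epsilon}$ of such solutions by stochastic search. Under regularity assumptions they proved the convergence of an unbounded archive, and they asked for a finite size representation and a related archiving strategy.

Finite archivers were subsequently given in [16] and [17], with bounds on the quality and size of the limit archives. In [16] a single parameter $\Delta$ governs both the spacing of the points and a slack in the tolerance. The error bound contains the distance between the images of $P_{Q,\epsilon+2\Delta}$ and $P_{Q,\epsilon}$, and a variant in parameter space keeps $O(\Delta^{-n})$ points. Limitations of bounded archivers in image space are studied in [4] and [10], and the number of evaluations needed for level sets of a scalar function in [1]. To our knowledge, no lower bound beyond the size of the representation was known for archivers of $P_{Q,\epsilon}$, nor any relation between their memory and their running time.

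In this work we settle both questions for Lipschitz problems. Let $r$ be the accuracy in parameter space, $\delta$ the admissible slack in the tolerance, and $m=\min(k-1,n)$. The following orders are necessary and sufficient in the worst case, up to logarithmic factors, when the tolerance, $r$ and $\delta/r$ are small.

| Generation process | Optimal order | Theorems |
|---|---|---|
| any sufficiently dense sequence | memory $r^{-n}(r/\delta)^m$ | 3.5, 4.5(b) |
| uniform random search, $S\gtrsim r^{-n}\log(1/\delta)$ bits | $\delta^{-n}(1+\delta^{-m}/S)$ evaluations | 3.6, 4.5(c) |

The lower bounds hold for all archivers, including randomized ones which store arbitrary data instead of solutions. They also hold for tolerance zero, that is, for the Pareto set. For a random tolerance level and a fixed small failure probability, the first bound becomes $r^{-n-m(n-1)}$ (Theorem 5.1).

The main difficulty is the lower bound for random search, since there the archiver sees every part of the domain again and again. We prove it in the random-query model of Raz and Zhan [14]. In that model Dinur [5] obtained bounded-error time–space bounds for majority and for functions of large total influence. We need, and prove, such a bound for set containment.

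Section 2 fixes the setting. Section 3 presents the archiving strategies and Section 4 the lower bounds. Section 5 treats typical tolerances and gives examples, and Section 6 concludes.

## 2 Background

We consider
$$\min_{x\in Q}F(x),\qquad Q=[0,1]^n,\quad F=(f_1,\dots,f_k),\quad k\ge2. \tag{MOP}$$
All norms are maximum norms. Let $\mathcal F$ be the class of 1-Lipschitz maps $F:Q\to[-1,1]^k$, and let $m=\min(k-1,n)$. Constants, including those in $O(\cdot)$ and $\asymp$, depend only on $n$ and $k$. We write $\le_p$ for the componentwise order and $\mathbf 1=(1,\dots,1)$.

**Definition 2.1 ([15])** A point $y$ *$-\epsilon$-dominates* $x$ if $F(y)+\epsilon\le_pF(x)$ and $F(y)+\epsilon\ne F(x)$. The set $P_{Q,\epsilon}$ consists of the points of $Q$ which no point of $Q$ $-\epsilon$-dominates.

A tolerance with positive entries takes the form $t\mathbf 1$ after multiplying $f_i$ by $t/\epsilon_i$. We therefore write $P_t:=P_{Q,t\mathbf 1}$ for $t\ge0$. Thus $P_0$ is the Pareto set, and $P_0\subset P_t$.

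**Definition 2.2** We put $\operatorname{dist}(x,A)=\inf_{a\in A}\|x-a\|$ and $\operatorname{dist}(B,A)=\sup_{x\in B}\operatorname{dist}(x,A)$. The Hausdorff distance is $d_H(A,B)=\max\{\operatorname{dist}(A,B),\operatorname{dist}(B,A)\}$.

Throughout, $\delta\le r\le 1/2$ are powers of two. For a power of two $\gamma\le1$, the dyadic grid partitions $Q$ into *$\gamma$-cubes* of side $\gamma$. The $r^{-n}$ cubes of side $r$ are called *cells*. A finite sequence is *$\gamma$-covering* if it meets every $\gamma$-cube.

As in [15], a search algorithm consists of a generator, which proposes candidates $x_1,x_2,\dots$, and an archiver.

**Definition 2.3** An *archiver with $S\ge1$ bits* has at most $2^S$ states. At step $s$ it computes its new state from the old state and the pair $(x_s,F(x_s))$. Its output is a finite set $A\subset Q$ determined by the current state. The update and output maps are arbitrary measurable maps. They may depend on $s$, on $t,r,\delta$ and on an independent random seed, but not otherwise on $F$.

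We use relative entropy $D(\cdot\|\cdot)$ and mutual information $I$ with natural logarithms, the total variation distance $\mathrm{TV}$, and the Hellinger metric $h$, defined by $h^2(p,q)=1-\sum\sqrt{p_iq_i}$. Recall that
$$h^2\le \mathrm{TV}\le\sqrt2\,h,\qquad h^2\le D/2,\qquad \|p-q\|_1^2\le2D(p\|q). \tag{1}$$

## 3 The Archiving Strategies

We first describe $P_t$ by a scalar function. For $y\in\mathbb R^k$ let
$$G(y)=\max_{x\in Q}\min_i\,(y_i-f_i(x)),\qquad g=G\circ F.$$
The function $g$ is a standard merit function [18], and $G$ is, up to sign, the scalarization of [13].

**Lemma 3.1** $G$ is monotone and $G(y+s\mathbf 1)=G(y)+s$. Both $G$ and $g$ are 1-Lipschitz, and
$$\{g<t\}\subset P_t\subset\{g\le t\}.$$

*Proof:* The first two properties are immediate and imply the Lipschitz bounds. If $x\notin P_t$, then $F(y)+t\mathbf 1\le_pF(x)$ for some $y$, so $g(x)\ge t$. If $g(x)>t$, this inequality holds strictly for some $y$, so $x\notin P_t$. ∎

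**Definition 3.2** (a) A finite set $A$ is an *$(r,\delta)$-approximation* of $P_t$ if $A\subset P_{t+\delta}$ and $\operatorname{dist}(P_t,A)\le r$.

(b) $F$ is *$(r,\delta)$-stable* at $t$ if $\operatorname{dist}(P_{t+\delta},P_t)\le r$.

For a stable problem, every $(r,\delta)$-approximation satisfies $d_H(A,P_t)\le r$. The quantity in (b) is the parameter space analogue of the error term in [16]. Every problem is stable at most tolerances if $\delta$ is small:

**Lemma 3.3** For a cell $C$ let $g_C=\inf_Cg$. Then $F$ is $(r,\delta)$-stable at every $t\geq 0$ outside the $r^{-n}$ intervals $[g_C-\delta,g_C]$.

*Proof:* If a cell $C$ meets $P_{t+\delta}$, then $g_C\le t+\delta$. By assumption this forces $g_C<t$, so $C$ meets $P_t$. ∎

For the rest of this section let $\gamma=\delta/16$, and let $\hat F(x)$ be $F(x)$ rounded down to $\gamma\mathbb Z^k$. For finite $X\subset Q$ put
$$G_X(y)=\max_{x\in X}\min_i\,(y_i-\hat f_i(x)).$$

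**Lemma 3.4** Suppose that for each $x^*\in Q$ some $x\in X$ satisfies $\hat F(x)\le_pF(x^*)+\gamma\mathbf 1$. Then $|G_X-G|\le\gamma$. This applies in particular if $X$ is $\gamma$-covering.

*Proof:* The assumption gives $G_X\ge G-\gamma$, and $\hat F\ge_pF-\gamma\mathbf 1$ gives $G_X\le G+\gamma$. ∎

The first strategy runs a box archiver in the style of [9] and [12] separately in each cell. Different cells are compared only when an output is requested.

**Algorithm 1** (stored set $X$, initially empty)

1. Let $x$ be the next candidate and $C$ its cell. If some $x'\in X\cap C$ has $\hat F(x')\le_p\hat F(x)$, discard $x$.
2. Otherwise delete all $x'\in X\cap C$ with $\hat F(x)\le_p\hat F(x')$, and store $x$.
3. On request, output from each cell one stored point $x$ with $G_X(\hat F(x))\le t+2\gamma$, if there is one.

**Theorem 3.5** Let $F\in\mathcal F$ and $t\ge0$. Algorithm 1 never stores more than $O(r^{-n}(r/\delta)^m)$ points. After every $\gamma$-covering sequence its output is an $(r,\delta)$-approximation of $P_t$ with at most $r^{-n}$ points.

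*Proof:* The rounded vectors stored for one cell are pairwise incomparable, so they are distinguished by their first $k-1$ entries. Hence there are at most $(r/\gamma+1)^{k-1}$ of them. There are also at most $2^k(r/\gamma)^n$, since $\hat F$ takes at most $2^k$ values on a $\gamma$-cube. This proves the size bound.

For every past candidate $x'$, its cell contains a stored $x$ with $\hat F(x)\le_p\hat F(x')$. After a $\gamma$-covering sequence, the cell of any $x^*\in Q$ therefore contains a stored $x$ with $\hat F(x)\le_pF(x^*)+\gamma\mathbf 1$. Thus Lemma 3.4 applies. If $x^*\in P_t$, then $G_X(\hat F(x))\le t+2\gamma$, so the cell of $x^*$ is represented. Conversely, an output point has $g(x)\le G(\hat F(x))+\gamma\le t+4\gamma<t+\delta$. ∎

The second strategy uses any prescribed number $M\ge1$ of auxiliary slots. It learns the Pareto front piece by piece and forgets each piece after use.

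Let $\pi(x)=\hat F(x)-\hat f_k(x)\mathbf 1$. We use $O(\gamma^{-m})$ *reference vectors*, split into $R=O(1+\delta^{-m}/M)$ batches of size at most $M$.

- If $k-1\le n$, they are the elements of $(\gamma\mathbb Z\cap[-2,2])^{k-1}\times\{0\}$.
- If $k-1>n$, there is one for each $\gamma$-cube, namely $\pi(x)$ for a candidate $x$ in that cube.

The sequence of candidates is divided into consecutive *phases*.

**Algorithm 2** (archive $A$, initially empty) For each batch in turn:

1. If $k-1>n$, use one phase to collect the reference vectors of the batch.
2. Use one phase $X$ to compute $c_p=G_X(p)$ for each $p$ in the batch, as a running maximum.
3. During one more phase, add a candidate $x$ to $A$ if its cell contains no point of $A$ and some $p$ in the batch satisfies
$$\|\pi(x)-p\|\le2\gamma,\qquad \hat f_k(x)+c_p\le t+4\gamma.$$

**Theorem 3.6** Let $F\in\mathcal F$ and $t\ge0$. Algorithm 2 stores at most $r^{-n}$ points and $M$ pairs $(p,c_p)$.

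(a) If all phases are $\gamma$-covering, it returns an $(r,\delta)$-approximation of $P_t$.

(b) For independent uniform candidates and $0<\alpha<1$, it does so with probability at least $1-\alpha$ after
$$O\big(\delta^{-n}(1+\delta^{-m}/M)\log\tfrac1{\alpha\delta}\big)$$
evaluations.

*Proof:* (a) If $\|\pi(x)-p\|\le2\gamma$, Lemmas 3.1 and 3.4 give
$$|\hat f_k(x)+c_p-G(\hat F(x))|\le3\gamma. \tag{2}$$
Hence an accepted point has $g(x)\le t+8\gamma<t+\delta$.

Now let $x^*\in P_t$. Some reference vector is $p=\pi(x')$ with $x'$ in the $\gamma$-cube of $x^*$. Step 3 of its batch sees a candidate $x$ in the same cube. Then $\|\pi(x)-p\|\le2\gamma$ and $G(\hat F(x))\le t+\gamma$. By (2), $x$ is accepted unless its cell is already represented.

(b) There are at most $3R$ phases. Give each the length $\lceil\gamma^{-n}\ln(3R\gamma^{-n}/\alpha)\rceil$ and take a union bound over phases and $\gamma$-cubes. ∎

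This yields a convergence result with finite archives under the assumption on the generator made in [15].

**Corollary 3.7** Let $F\in\mathcal F$, and suppose that the generator almost surely visits each ball in $Q$. There is a strategy which stores at most $2r^{-n}$ points, one auxiliary pair and a fixed number of counters, with the following property. For all $t\geq 0$ except at most $r^{-n}$ values, its outputs almost surely satisfy $d_H(A,P_t)\le r$ from some time on.

*Proof:* Each cube contains infinitely many disjoint balls, so it is almost surely visited infinitely often. End a phase when all $\gamma$-cubes have been visited one after another in a fixed order. Run Algorithm 2 with $M=1$ for $\delta=r,r/2,\dots$, and output the last completed archive. If $t$ is none of the $g_C$, Lemma 3.3 gives stability for all small $\delta$. ∎

**Remark 3.8** In both algorithms a stored point may be replaced by the center of its $\gamma$-cube, keeping its rounded objective vector. This changes $g$ by at most $\gamma$, so Theorems 3.5 and 3.6 remain valid. Every stored object then takes $O(\log(1/\delta))$ bits. In particular, for $S\ge Cr^{-n}\log(1/\delta)$ with a suitable constant $C$, Algorithm 2 runs in $S$ bits and succeeds with probability $3/4$ after $O(\delta^{-n}(1+\delta^{-m}/S)\log^2(1/\delta))$ uniform candidates.

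## 4 Lower Bounds

### 4.1 A family of problems

We construct problems with many local fronts. Whether one of them contributes to $P_t$ depends on how its small bumps are aligned with those of a reference front.

Let $w\le a\le1/16$ be powers of two, let $q=1/(8a)$, and let $\mu\in\{0,m\}$. Define the *wells* and the *reference region* by
$$W_z=4az+[0,a]^n\quad(z\in\{0,\dots,q-1\}^n),\qquad W_*=[3/4,1]^n.$$
Choose a height $e_*\in[-1,0)$, and choose the heights of the wells in one of two ways:

- *flat:* $e_z=0$ for all $z$;
- *staggered:* $e_z=\sum_{i=1}^nz_iq^{-i}$, in which case we require $e_*\le-w$.

Put
$$v_0(x)=\min_z\big(e_z+16\operatorname{dist}(x,W_z)\big),$$
where the minimum includes $z=*$. Then $v_0\ge e_*$, with equality on $W_*$.

If $x$ is within distance $a$ of a well $W_z$, the minimum is attained at $z$. Indeed, any other well $W_{z'}$ is farther from $x$ by at least $a\|z-z'\|$, while $|e_z-e_{z'}|\le16a\|z-z'\|$. The region $W_*$ is farther by at least $1/8$, while $e_z-e_*\le2$.

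Now *mark* an arbitrary set of closed $w$-cubes inside the wells and $W_*$. Let $\beta(x)=w/2-\|x-c\|$ on a marked cube with center $c$, and $\beta=0$ elsewhere. Define
$$v=v_0-\beta,\qquad u(x)=\big(\operatorname{dist}(x_i,4a\mathbb Z)\big)_{i\le\mu},$$
$$\Lambda(u)=2n\Big(u_1,\dots,u_\mu,-\sum_iu_i,0,\dots,0\Big)\in\mathbb R^k,$$
and finally
$$F(x)=\frac{\Lambda(u(x))+v(x)\mathbf 1}{\Gamma},\qquad\Gamma=2n^2+17.$$
Then $F\in\mathcal F$. A mark affects $F$ only in the interior of its cube, and $e_*$ does not affect $F$ on the wells.

Let $N(u)=\max_i\Lambda(u)_i$. If all $u_i$ and $-\sum u_i$ are at most $s$, then $\|u\|\le\mu s$. Hence $N(u)\ge2\|u\|$. Moreover,
$$F(y)+t\mathbf 1\le_pF(x)\iff v(y)+N(u(y)-u(x))+\Gamma t\le v(x), \tag{3}$$
$$\Gamma g(x)=\max_y\big[v(x)-v(y)-N(u(y)-u(x))\big]\ \ge\ v(x)-e_*. \tag{4}$$
The last inequality holds because $u(W_*)=u(Q)$.

The *type* of a $w$-cube with center $c$ is $u(c)\in(w/2+w\mathbb Z)^\mu$. All wells contain the same $(a/w)^\mu$ types. A marked cube in a well is *exposed* if no marked cube in $W_*$ has its type. Since $u$ is 1-Lipschitz, every $y$ in a marked cube with center $c'$ satisfies
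$$\beta(y)\le\|u(y)-p\|\quad\text{whenever }\|p-u(c')\|\ge w/2. \tag{5}$$

**Lemma 4.1** Fix a well $W_z$, put $H=e_z-e_*$, and let $t\ge0$ satisfy $H-w/2<\Gamma t<H$.

(a) $\Gamma g(x)\ge H$ for every $x$ within distance $a$ of $W_z$ which lies in no exposed cube.

(b) The center of every exposed cube in $W_z$ belongs to $P_t$.

(c) If $2r\le a$ and $A$ is finite with $d_H(A,P_t)\le r$, then $A$ has a point within distance $r$ of $W_z$ if and only if $W_z$ contains an exposed cube.

*Proof:* (a) If $x$ lies in no marked cube, then $v(x)\ge e_z$ and (4) applies. Otherwise its cube has a marked counterpart of the same type in $W_*$. Each component of $u$ is an isometry on each dyadic interval of length $w$. So the counterpart contains a point $y$ with $u(y)=u(x)$ and $\beta(y)=\beta(x)$. Insert this $y$ in (4).

(b) Suppose that $y$ $-t\mathbf 1$-dominates such a center $c$. By (3),
$$v(y)+N(u(y)-u(c))\le e_z-w/2-\Gamma t<e_*.$$
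Thus $y$ lies in a marked cube. By (5) with $p=u(c)$, this cube is not in $W_*$. So it lies in a well, and $v(y)\ge-w/2$. In the staggered case this contradicts $e_*\le-w$. In the flat case it forces $t=0$, $u(y)=u(c)$ and $v(y)=v(c)$. Then $F(y)=F(c)$, which is excluded by Definition 2.1.

(c) If there is an exposed cube, apply (b). Otherwise (a) shows that the compact set $\{g\le t\}\supset P_t$ is at distance more than $2r$ from $W_z$. ∎

We call the criterion in (c) the *test at $W_z$*.

**Lemma 4.2** Let $\mu=m$, $t\geq 0$ and $4\Gamma\delta<w\le r/2$. Take flat heights with $e_*=-(\Gamma t+w/4)\ge-1$. Then Lemma 4.1 applies to every well, and $F$ is $(r,\delta)$-stable at $t$ for every choice of marks.

*Proof:* Here $H=\Gamma t+w/4$, which gives the first claim.

Every $y\in W_*\cap w\mathbb Z^n$ is a Pareto point. Indeed, $v(y)=e_*$, and (5) with $p=u(y)$ gives, for all $y'\in Q$,
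$$v(y')+N(u(y')-u(y))\ge e_*+\|u(y')-u(y)\|.$$
By (3), $F(y')\le_pF(y)$ therefore implies $F(y')=F(y)$.

Let $x\in P_{t+\delta}$, so that $\Gamma g(x)<H$. If $x$ lies in a well, it lies in an exposed cube, whose center is in $P_t$. Otherwise let $d=\operatorname{dist}(x,W_*)$. If $d\le w$, one of the above Pareto points is within distance $2w\le r$ of $x$.

If $d>w$, then $\beta(x)=0$ and (4) gives $v_0(x)<0$. Hence $v_0(x)=e_*+16d$ and $16d<H$. Move $x$ by $w$ toward a nearest point of $W_*$, and call the result $x'$. Since $\min v\ge e_*-w/2$,
$$\Gamma g(x')\le16(d-w)+w/2<\Gamma t.$$
Thus $x'\in P_t$. ∎

### 4.2 Comparing two strings from random samples

By Lemma 4.1, an archiver has to decide whether one set of marks is contained in another. We show that this is slow if the marks are seen at random and the memory is small.

We need a weak chain rule for the Hellinger metric; see [7] for a sharper inequality of this kind.

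**Lemma 4.3** Let $\Pi$ and $\Pi'$ be the laws of two processes with finitely many steps and states, and with the same initial law. Let $h_i$ be the Hellinger distance between their transition laws at step $i$, as a function of the history. If $\omega=\mathbb E_\Pi\sum_ih_i^2$, then $h(\Pi,\Pi')\le2\omega^{1/4}$.

*Proof:* We may assume $0<\omega<1$. Put $\alpha=\sqrt\omega$. Let $\Pi''$ use the transition of $\Pi$ at step $i$ if $\sum_{i'\le i}h_{i'}^2\le\alpha$, and that of $\Pi'$ otherwise. By Markov's inequality,
$$h^2(\Pi,\Pi'')\le\mathrm{TV}(\Pi,\Pi'')\le\omega/\alpha=\alpha.$$
Along every history, the squared distances between the transitions of $\Pi''$ and $\Pi'$ sum to at most $\alpha$. Backward induction, using $(1-x)(1-y)\ge1-x-y$ for $x,y\geq 0$, gives $\sum\sqrt{\Pi''\Pi'}\ge1-\alpha$. The triangle inequality completes the proof. ∎

Consider two strings $b^1,b^2\in\{0,1\}^L$ with $L\ge2$. Let the *items* $\xi_s=(J_s,\sigma_s)$, $s=1,\dots,T$, be independent and uniform on $\{1,\dots,L\}\times\{1,2\}$. At step $s$, a machine reads $\xi_s$ and the bit $b^{\sigma_s}_{J_s}$. It is deterministic, has at most $2^S$ states, and may use different transitions at each step. Its final state determines whether it accepts.

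For $b\in\{0,1\}^L$ and an index $j$, let $p^{xy}(b,j)$ be the acceptance probability when both strings agree with $b$ outside $j$, and $b^1_j=x$, $b^2_j=y$.

**Lemma 4.4** For independent uniform $b$ and $j$,
$$\mathbb E\,|p^{10}(b,j)-p^{01}(b,j)|\le14\left(\frac{S\lceil T/L\rceil}{L}\right)^{1/4}.$$

The idea is that the machine has usually forgotten an index by the time the index occurs again. We use the cut-and-paste identity of [2] and an accounting of information in the spirit of [3]. Streams from which one index is missing also appear in [14] and [5].

*Proof:* **Step 1: transcripts.** Divide the steps into blocks of length $L$, the last possibly shorter. Given $j$, cut also immediately before each step with $J_s=j$. Call the resulting pieces *segments*. A segment $[s,l]$ is *active* if $J_s=j$.

The *schedule* lists the steps with $J_s=j$ together with their $\sigma_s$. The *transcript* consists of the schedule and the states at the ends of all segments. Let $\Pi^{xy}$ be its law on the input which defines $p^{xy}(b,j)$.

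Write $Z_s$ for the state after step $s$. Define three transition laws from $Z_{s-1}$ to $Z_l$:

- $\mathsf U_{s,l}$: the items in $[s,l]$ are unconditioned;
- $\mathsf R^j_{s,l}$: they are conditioned to avoid the index $j$;
- $\mathsf K^{j,\sigma}_{s,l}$: the first item is $(j,\sigma)$, and the others avoid $j$.

Given the schedule, the recorded states form a Markov chain. It uses $\mathsf K$ on active segments and $\mathsf R$ on the others. The law $\mathsf R^j$ depends on neither $x$ nor $y$. The law $\mathsf K^{j,1}$ does not depend on $y$, and $\mathsf K^{j,2}$ does not depend on $x$. Hence $\Pi^{10}\Pi^{01}=\Pi^{11}\Pi^{00}$ pointwise, and
$$h(\Pi^{10},\Pi^{01})=h(\Pi^{11},\Pi^{00}). \tag{6}$$

Let $\Pi^\circ$ be the law obtained by using $\mathsf R$ on all segments. It does not depend on $b_j$. From now on consider the run with $b^1=b^2=b$, and put
$$\omega(b,j)=\mathbb E\sum_{[s,l]\text{ active}}h^2\big(\mathsf K^{j,\sigma_s}_{s,l},\mathsf R^j_{s,l}\big),$$
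where transition laws are always evaluated at $Z_{s-1}$. Lemma 4.3 gives $h(\Pi^{b_jb_j},\Pi^\circ)\le2\omega(b,j)^{1/4}$. By (1), (6), the triangle inequality and Jensen's inequality,
$$\mathbb E\,|p^{10}-p^{01}|\le4\sqrt2\,(\mathbb E\,\omega)^{1/4}.$$
Since $4\sqrt2\cdot32^{1/4}<14$, it remains to prove that for every $b$
$$\sum_j\omega(b,j)\le32\,S\lceil T/L\rceil. \tag{7}$$

**Step 2: information about absent indices.** Fix $l$ and put $Z=Z_l$. The chain rule gives
$$\sum_{i\le l}I(Z;\xi_i\mid\xi_{<i})\le S. \tag{8}$$
Write $\operatorname{kl}$ for the relative entropy of Bernoulli laws, and let
$$\kappa_{i,j}=\operatorname{kl}\big(\mathbb P(J_i=j\mid Z,\xi_{<i})\,\big\|\,1/L\big).$$
For any probability vector $(q_j)$, the bound $\ln x\le x-1$ and (1) yield
$$\sum_j\operatorname{kl}(q_j\|1/L)\le D(q\|\mathrm{unif})+\sum_j\frac{(q_j-1/L)^2}{1-1/L}\le5D(q\|\mathrm{unif}).$$
Together with (8), this gives
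$$\sum_{i\le l}\sum_j\mathbb E\,\kappa_{i,j}\le5S. \tag{9}$$

Let $j^*$ be an index determined by $\xi_{\le s}$. For $i\ge s$, let $O_i$ indicate that $j^*$ does not occur among $J_{s+1},\dots,J_i$. We claim that
$$I(Z;O_l\mid\xi_{\le s})\le\sum_{i=s+1}^l\mathbb E\,[O_{i-1}\kappa_{i,j^*}]. \tag{10}$$
The left side is at most $\sum_iI(Z;O_i\mid\xi_{\le s},O_s,\dots,O_{i-1})$. If $O_{i-1}=0$, then $O_i$ is determined. If $O_{i-1}=1$, then $O_i=0$ means $J_i=j^*$, which has conditional probability $1/L$. So the $i$-th term equals
$$\mathbb E\Big[O_{i-1}\operatorname{kl}\big(\mathbb P(J_i=j^*\mid Z,\xi_{\le s},O_{i-1}=1)\,\big\|\,1/L\big)\Big].$$
By convexity, conditioning on all of $\xi_{<i}$ can only increase this quantity. This proves (10).

**Step 3: segments which end at $l$.** Put $\theta=1-1/L$. Let $s$ range over the at most $L$ steps $s\le l$ in the block of $l$, and define
$$X_l=\sum_s\sum_{j,\sigma}\frac{\theta^{l-s}}{2L}\,\mathbb E\,D(\mathsf K^{j,\sigma}_{s,l}\|\mathsf U_{s,l}),\qquad
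Y_l=\sum_s\sum_j\frac{\theta^{l-s}}{L}\,\mathbb E\,D(\mathsf R^j_{s,l}\|\mathsf U_{s,l}).$$

Let $V_s$ indicate that $J_s$ does not recur in $(s,l]$. Given $\xi_{<s}$, the law of $Z$ is $\mathsf U_{s,l}$. If we also condition on $\xi_s=(j,\sigma)$ and $V_s=1$, an event of probability $\theta^{l-s}/(2L)$, it is $\mathsf K^{j,\sigma}_{s,l}$. Therefore
$$X_l\le\sum_sI(Z;\xi_s,V_s\mid\xi_{<s})\le S+\sum_sI(Z;V_s\mid\xi_{\le s}).$$
Apply (10) with $j^*=J_s$. For fixed $i$, the steps $s<i$ whose index has not recurred before $i$ have pairwise distinct indices. Thus each $\kappa_{i,j}$ is counted at most once, and (9) gives $X_l\le6S$.

Similarly, $\theta^{l-s+1}\mathbb E\,D(\mathsf R^j_{s,l}\|\mathsf U_{s,l})$ is at most the information, given $\xi_{<s}$, between $Z$ and the indicator that $j$ is absent from $[s,l]$. Apply (10) at time $s-1$ with $j^*=j$. By (9), the sum over $j$ is at most $5S$. Summing over $s$ gives $Y_l\le5S/\theta\le10S$.

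**Step 4: summation.** Let $\lambda_l=1$ if $l$ ends a block, and $\lambda_l=1/L$ otherwise. Then $\sum_l\lambda_l\le2\lceil T/L\rceil$. For $s\le l$ in one block, the event that $[s,l]$ is an active segment with $\sigma_s=\sigma$ has probability $\lambda_l\theta^{l-s}/(2L)$. This event is independent of $Z_{s-1}$. By (1) and the triangle inequality,
$$h^2(\mathsf K,\mathsf R)\le D(\mathsf K\|\mathsf U)+D(\mathsf R\|\mathsf U).$$
Hence $\sum_j\omega(b,j)\le\sum_l\lambda_l(X_l+Y_l)$, and (7) follows. ∎

### 4.3 Optimality of the strategies

We can now prove the main result. Put $c_0=1/(1024\,\Gamma)$.

**Theorem 4.5** Let $0\le t\le c_0$, $r\le c_0$ and $\delta\le c_0r$. Call a method *successful* if, for every $F\in\mathcal F$ which is $(r,\delta)$-stable at $t$, it returns a finite set $A$ with $d_H(A,P_t)\le r$ with probability at least $3/4$. There is $c=c(n,k)>0$ such that the following hold.

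(a) Every successful algorithm which uses at most $T$ evaluations, even adaptively and with unlimited memory, has $T\ge c\,\delta^{-n}$.

(b) If, for some $\gamma'>0$, an archiver with $S$ bits is successful after every $\gamma'$-covering sequence, then
$$S\ge c\,r^{-n}(r/\delta)^m.$$

(c) Let $\nu$ be any distribution on $Q$ which does not depend on $F$. If an archiver with $S$ bits is successful after $T$ independent candidates from $\nu$, then
$$T\ge c\,\delta^{-n}\left(1+\frac{\delta^{-m}}{S}\right).$$

*Proof:* We use the stable problems of Lemma 4.2, with a power of two $w\in(4\Gamma\delta,8\Gamma\delta]$.

(a) Take $a=1/16$. Compare the problem without marks to the problem with one uniformly chosen marked cube in $W_0$. By Lemma 4.1(c), the probabilities of a positive test at $W_0$ differ by at least $1/2$. The two runs agree unless the run without marks evaluates a point in the interior of the chosen cube. This has probability at most $T(w/a)^n$, and the claim follows.

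(b) Take $a=2r$. For each of the $(a/w)^m$ types $j$ found in the wells, select one cube of type $j$ in every well and one in $W_*$. Mark the selected cubes in the wells according to independent fair bits $B_{z,j}$. Choose a pair $(z,j)$ uniformly, and mark all selected cubes in $W_*$ except the one of type $j$. Then $W_z$ contains an exposed cube if and only if $B_{z,j}=1$.

Present the centers of all $\gamma'$-cubes, beginning with those in the wells. The state after this first part does not depend on $(z,j)$. The remaining objective values do not depend on $B$. From this state, the seed and $(z,j)$, one can thus finish the run and recover $B_{z,j}$ with probability at least $3/4$.

We conclude by the usual argument for the index problem [8]. Let $h_2$ be the binary entropy. By independence of the bits, Fano's inequality and concavity of $h_2$,
$$S\ge\frac1{\ln2}\sum_{z,j}I(B_{z,j};\text{state}\mid\text{seed})\ge\big(1-h_2(1/4)\big)\,q^n(a/w)^m.$$
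This is the claimed bound.

(c) Take $a=1/16$. The well $W_0$ and its translate $\frac34\mathbf 1+W_0\subset W_*$ each contain $(a/w)^{n-m}$ cubes of each of $(a/w)^m$ types. For each type, select in both regions an open cube of least $\nu$-mass. The total mass of the selected cubes is at most $(w/a)^{n-m}$. So for at least half of the types, both cubes have mass at most $\rho:=2(w/a)^n$.

Keep $L=(a/w)^m/8\ge2$ of these types, with cubes $E_{j,1}\subset W_0$ and $E_{j,2}\subset W_*$. Note that $2L\rho\le1/2$. Given strings $b^1,b^2$, mark $E_{j,\sigma}$ if $b^\sigma_j=1$. Then $W_0$ contains an exposed cube if and only if $b^1_j>b^2_j$ for some $j$. Hence, on the two inputs compared in Lemma 4.4, the probabilities of a positive test differ by at least $1/2$.

Let $\bar\nu$ be $\nu$ conditioned to avoid these $2L$ cubes, and put
$$\nu_{j,\sigma}=\rho^{-1}\nu|_{E_{j,\sigma}}+\big(1-\nu(E_{j,\sigma})/\rho\big)\bar\nu.$$
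Then $\nu=\rho\sum_{j,\sigma}\nu_{j,\sigma}+(1-2L\rho)\bar\nu$. A candidate can therefore be generated as follows. With probability $2L\rho$, read a uniform item $(j,\sigma)$ and sample from $\nu_{j,\sigma}$. Otherwise sample from $\bar\nu$. The objective vector depends on the strings only through $b^\sigma_j$ in the first case, and not at all in the second.

Fix in advance the seed, the steps which read an item, and for each step one point from $\bar\nu$ and from every $\nu_{j,\sigma}$. The archiver followed by the test then becomes a machine as in Lemma 4.4. It reads $T'$ items, where $\mathbb E\,T'=2L\rho T$. Averaging over the fixed data and using Jensen's inequality, we get
$$\frac12\le14\left(\frac{S(2\rho T+1)}L\right)^{1/4}.$$
Further, the two inputs give the same run unless $E_{j,1}\cup E_{j,2}$ is hit, so $2\rho T\ge1/2$. Hence $2\rho T+1\le6\rho T$, and
$$T\ge\frac1\rho\max\Big\{\frac14,\ \frac{L}{6\cdot28^4\,S}\Big\}.$$
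Since $\rho\asymp\delta^n$ and $L\asymp\delta^{-m}$, the proof is complete. ∎

**Remark 4.6** (a) By Remark 3.8, Algorithm 1 is optimal up to a factor $O(\log(1/\delta))$. Algorithm 2 is optimal up to a factor $O(\log^2(1/\delta))$ for $S\ge Cr^{-n}\log(1/\delta)$. This range is natural, since for constant $F$ the output alone must contain $(2r)^{-n}$ points.

(b) Storing candidates with infinite precision does not help. Suppose that the state is a list of at most $M$ past candidates with their exact objective vectors. In the proof of (c), each entry is specified by a step, an item and a bit. So (c) holds with $S=O(M\log(T/\delta))$. Likewise, (b) holds with $S=O(M\log(2/\gamma'))$.

## 5 Typical Tolerances and Examples

The stability of a given problem is rarely known in advance. By Lemma 3.3, the choice $\delta=\eta r^n$ is valid for every $F\in\mathcal F$ outside a set of tolerances of measure $\eta$. The resulting costs cannot be improved.

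**Theorem 5.1** Let $r,\eta\le c_0$ be powers of two. Let $t$ be uniform on $[0,1]$ and known to the algorithm. For every $F\in\mathcal F$, require $d_H(A,P_t)\le r$ with probability at least $1-\eta$ over $t$ and the algorithm's randomness.

(a) The optimal worst-case number of evaluations is of order $\eta^{-n}r^{-n^2}$.

(b) An archiver which meets the requirement after every $\gamma'$-covering sequence, for some $\gamma'>0$, needs at least $c\,\eta^{-m}r^{-n-m(n-1)}$ bits. Algorithm 1 meets it with $O(\eta^{-m}r^{-n-m(n-1)})$ points.

*Proof:* The upper bounds follow from Lemma 3.3 and Theorem 3.5 with $\delta=\eta r^n$. For (a), use the centers of the $\gamma$-cubes as candidates.

For the lower bounds take $a=2r$ and staggered heights. These are exactly the multiples of $\Delta=q^{-n}$ in $[0,1)$. Choose a power of two $w\in[32\Gamma\eta\Delta,64\Gamma\eta\Delta)$. Then $w\le\min(\Delta,a)$ and $w\asymp\eta r^n$. Let $e_*=-d$ with $d$ uniform on $\{\Delta,2\Delta,\dots,1\}$. The marks will be chosen independently of $d$ and $t$.

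Call $t$ *critical* if $H-w/2<\Gamma t<H$ for a multiple $H$ of $\Delta$ in $(1/2,1]$. The event that $t$ is critical and $d\le H$ has probability at least
$$\frac1{2\Delta}\cdot\frac w{2\Gamma}\cdot\frac12\ge4\eta.$$
So there is a critical $t$ for which the failure probability, given $d\le H$, is at most $1/4$. Fix this $t$ and condition on $d\le H$. Lemma 4.1 applies to the well with $e_z=H-d$. This well is uniform among at least $q^n/2$ wells, and it determines $d$.

For (b), take $\mu=m$ and the marks from the proof of Theorem 4.5(b). Since $F$ on the wells does not depend on $d$, that proof applies and gives $S\ge c\,q^n(a/w)^m$.

For (a), take $\mu=0$ and mark one cube in every well. With probability $1/2$ leave $W_*$ unmarked, and otherwise mark one uniformly chosen cube in it. The test at $W_z$ identifies the case with probability at least $3/4$. With $T$ evaluations this probability is at most $\frac12+\frac12T(4w)^n$. Hence $T\ge\frac12(4w)^{-n}$. ∎

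In the following examples we suppress constants and logarithms.

**Example 5.2** Fix $\eta$ in Theorem 5.1. For $n=k=2$, the representation has at most $r^{-2}$ points, the archiver needs memory $r^{-3}$, and the search needs $r^{-4}$ evaluations. For $k>n$, both memory and evaluations are of order $r^{-n^2}$. In this case no archiver for arbitrary generators improves, in the worst case, on storing an entire grid of optimal size.

**Example 5.3** Let $t=0$ and $\delta=r^2$, which corresponds to a quadratic error bound for the Pareto set. For $n=k=3$, uniform random search needs $r^{-7}$ evaluations with memory $r^{-3}$. The optimal number $r^{-6}$ requires memory $r^{-4}$. If the candidates may arrive in any order, memory $r^{-5}$ is required.

## 6 Conclusion and Future Work

We have given two finite archiving strategies for the ε-efficient set of a Lipschitz MOP, and we have shown that they are optimal up to logarithmic factors. The size of the final representation does not determine the cost of finding it. With arbitrary generators, the archiver has to remember the local fronts of all cells. With random search, memory and evaluations can be exchanged in inverse proportion, and no archiver achieves a better exchange.

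These are worst-case results for fixed $n$ and $k$, and smoother or convex problems may be much cheaper. Two questions remain open. The first is the exact time–memory trade-off of random search when the tolerance is random. The second is the trade-off for adaptive generators, for which we have bounded only the number of evaluations.
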